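# Distributionally robust chance constraints beyond two-sided limits: How many second order cones are needed

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-sided chance constraint with known mean and covariance has an exact second order cone programming (SOCP) reformulation with one cone, due to Xie and Ahmed. We determine how far this extends when the interval is replaced by a closed convex region with nonempty interior, such as the disc of an apparent power limit. The constrained vector is affine in $m$ uncertain sources, all its coefficients are decision variables, and the risk parameter is at most $1/2$.

For $m\ge2$, an exact SOCP reformulation exists only if the region is a slab, a half-space or the whole space. For every nonpolyhedral region, approximating the risk within any finite factor requires $m+1$ cones, and for $m\ge4$ a relative risk error $\delta$ requires $\Omega(\delta^{-1/2})$ cones. These bounds allow cones of any dimension and any number of auxiliary variables and linear constraints. Both are sharp for the Euclidean ball: $m+1$ cones give a finite factor, and $O(\delta^{-1/2})$ cones give error $\delta$ for each fixed $m$.

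## Nomenclature

**Sets**

- $K$ = safe region, a closed convex subset of $\mathbb R^n$ with nonempty interior
- $\mathbb B$ = Euclidean unit ball of $\mathbb R^n$, $n\ge2$
- $\mathcal P$ = ambiguity set

**Parameters**

- $\boldsymbol\omega$ = random vector of $m$ uncertain sources
- $\epsilon$ = risk parameter, with $\kappa(\epsilon)=\sqrt{(1-\epsilon)/\epsilon}$
- $\delta$ = relative error allowed in the risk parameter

**Decision Variables**

- $b\in\mathbb R^n$ = nominal operating point
- $A\in\mathbb R^{n\times m}$ = response to the uncertain sources

We write $|\cdot|$ for the Euclidean norm and $\|A\|$ for the Frobenius norm.

## 1 Introduction

Chance constraints limit the risk of overloads in optimal power flow with renewables. Under the DC approximation, each flow must stay in an interval. Xie and Ahmed [15] showed that, when only the mean and covariance are known, this two-sided constraint is equivalent to one second order cone constraint and a few linear ones.

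Once reactive power is modeled, the interval becomes a disc or a generator capability region. In the Gaussian setting, Lubin, Bienstock and Vielma [8] introduced two-sided constraints as a way to approximate the disc. In the moment setting, the disc constraint is convex and has a semidefinite formulation, as follows from the work of Zymler, Kuhn and Rustem [16].

Two questions remain. The first is whether some region other than an interval admits an exact SOCP reformulation. In the plane the deterministic constraint is no obstacle, since every closed convex semialgebraic planar set is SOCP representable [11]. The second is whether a small SOCP can at least be nearly exact. The logarithmic-size approximations of Ben-Tal and Nemirovski [2] might suggest that it can.

The closest lower bounds that we know concern other sets. Fawzi [5] proved that the $3\times3$ semidefinite cone is not SOCP representable, and Averkov [1] and Saunderson [10] extended his neighborliness obstruction. These results address exact representations. Song and Parrilo [12] gave lower bounds for approximating the semidefinite cone that grow with the matrix order.

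This paper answers both questions for the generic chance constrained set. With at least two sources, the known one-sided and two-sided cases are the only nontrivial exact ones. For the ball we find the least number of cones that gives any finite risk guarantee. For each fixed $m\ge4$ we also find the optimal order of growth in the accuracy.

The proof starts from the factorization principle of [6]. Examining semialgebraic factors at infinitesimally close points is in the spirit of Scheiderer [11]. The last step is a discrepancy argument from communication complexity; see [7] for a related estimate on points and half-planes. The new link between these tools is Lemma 2, which turns a formulation with $N$ cones into an unbiased estimator with $N$ outcomes.

Section 2 defines the model. Section 3 proves the upper bounds, the lower bounds and the classification. Section 4 gives an example, and Section 5 concludes.

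## 2 Model Formulation

After a linear change of variables, a centered random vector whose covariance has rank $m$ is described by
$$\mathcal P=\{\mathbb P:\ \mathbb E_{\mathbb P}[\boldsymbol\omega]=0,\ \mathbb E_{\mathbb P}[\boldsymbol\omega\boldsymbol\omega^\top]=I_m\}.$$
We study the set
$$Z_K(\epsilon)=\Big\{(A,b):\ \inf_{\mathbb P\in\mathcal P}\mathbb P[A\boldsymbol\omega+b\in K]\ge1-\epsilon\Big\}.\tag{1}$$
Reformulating the constraint for all affine maps $A(x),b(x)$, as [15] does for an interval, is the same as reformulating (1). For the disc, (1) is the apparent power limit of a device whose active and reactive outputs follow a general affine policy (cf. [13]).

An *SOCP set with $N$ cones* has the form
$$C=\{x:\ \exists y \text{ with } s_i(x,y)\ge0\ \ \forall i,\quad M_j(x,y)\in\mathbb L_j,\ j=1,\dots,N\}.$$
Here the $s_i$ are finitely many affine functions, the $M_j$ are affine maps, and the $\mathbb L_j$ are second order cones of arbitrary dimensions. A convex quadratic constraint counts as one cone. Such sets are convex and semialgebraic.

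As in [8] and [15, Theorem 1], we measure accuracy through the risk parameter. For $\delta\in[0,1)$, let $N_K(m,\epsilon,\delta)$ be the least number of cones in an SOCP set $C$ with
$$Z_K((1-\delta)\epsilon)\subseteq C\subseteq Z_K(\epsilon),\tag{2}$$
or $\infty$ if there is no such set. This number is nonincreasing in $\delta$. The case $\delta=0$ is exact reformulation.

## 3 Conic Formulations of the Chance Constraint (1)

We first record a form of the known duality for quadratic chance constraints [14, 16], with a proof for completeness.

**Lemma 1.** *Let $q$ be a quadratic function with quadratic part $\omega^\top Q\omega$, where $Q\succeq0$, and let $\epsilon\in(0,1)$. Then $\sup_{\mathbb P\in\mathcal P}\mathbb P[q(\boldsymbol\omega)>0]\le\epsilon$ if and only if*
$$J_\epsilon(v):=q(\kappa(\epsilon)v)+\epsilon^{-1}\operatorname{tr}\big(Q(I-vv^\top)\big)\le0\qquad\text{for all }|v|\le1.$$

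*Proof.* Write $\kappa=\kappa(\epsilon)$. Suppose that on an event of probability $\epsilon$ the conditional mean is $\kappa v$ and the conditional covariance is $S$. Let $S'$ be the conditional covariance on the complement. The law belongs to $\mathcal P$ exactly when the conditional mean on the complement is $-v/\kappa$ and
$$vv^\top+\epsilon S+(1-\epsilon)S'=I.\tag{3}$$

If $\mathbb P[q>0]>\epsilon$, randomize to select a subevent of $\{q>0\}$ of probability $\epsilon$. By (3), $|v|\le1$ and $0<q(\kappa v)+\operatorname{tr}(QS)\le J_\epsilon(v)$.

Conversely, let $J_\epsilon(v)>0$. Write $(I-vv^\top)/\epsilon=\sum_i r_ir_i^\top$, and put $e_i=r_i^\top Qr_i$ and $e=\sum_i e_i$. If $e=0$, take the point mass at $\kappa v$. Otherwise choose $i$ with probability $e_i/e$ and take $\kappa v+tr_i$, where $t$ has mean zero and is supported on the two roots of $q(\kappa v+tr_i)=q(\kappa v)+e$. The roots have product $-e/e_i$, so $t$ has variance $e/e_i$.

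In both cases the law has mean $\kappa v$ and covariance $S\preceq(I-vv^\top)/\epsilon$, and $q=J_\epsilon(v)>0$ on its support. Completing it by (3) gives $\mathbb P\in\mathcal P$ with $\mathbb P[q>0]\ge\epsilon$. By continuity, the same construction works for a slightly larger $\epsilon$. $\square$

### 3.1 Approximation of the Ball by Finitely Many Cones

**Theorem 1.** *Let $\epsilon\in(0,1)$.*

1. *If $1-\delta=1/(m^2+1)$, then $N_{\mathbb B}(m,\epsilon,\delta)\le m+1$.*
2. *If $m=1$, then $Z_{\mathbb B}(\epsilon)$ is an SOCP set with two cones.*
3. *If $\delta\in(0,1)$, then $N_{\mathbb B}(m,\epsilon,\delta)=O\big(m\log(2m)\,\delta^{-1/2}\big)$, with an absolute constant.*

*Proof.* Let $\kappa=\kappa(\epsilon)$. Since $\kappa^2=1/\epsilon-1$, Lemma 1 gives $Z_{\mathbb B}(\epsilon)=\{f_\epsilon\le1\}$, where
$$f_\epsilon(A,b)=|b|^2+\frac{\|A\|^2}{\epsilon}+\max_{|v|\le1}\big(2\kappa b^\top Av-|Av|^2\big).\tag{4}$$

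*Part 1.* Let the unit vectors $w_0,\dots,w_m$ be the vertices of a regular simplex centered at the origin. Define $C$ by
$$|b+\kappa mAw_j|^2+\|A\|^2/\epsilon\le1,\qquad j=0,\dots,m.\tag{5}$$
The simplex has inradius $1/m$, so $\max_j m\,b^\top Aw_j\ge|A^\top b|$. Hence (5) implies $f_\epsilon\le1$.

Now let $\epsilon'=\epsilon/(m^2+1)$ and $\kappa'=\kappa(\epsilon')$. By (4),
$$f_{\epsilon'}\ge|b|^2+2\kappa'|A^\top b|+\kappa'^2\|A\|^2.$$
Since $\kappa'^2\ge\kappa^2m^2+1/\epsilon$, this dominates each left side of (5).

*Part 2.* Substitute $-|Av|^2=\min_y(|y|^2-2y^\top Av)$ in (4) and apply the minimax theorem. With $B=A/\sqrt\epsilon$ and $z=\sqrt\epsilon(\kappa b-y)$, we obtain
$$f_\epsilon=\min_z\ \frac{|b-\sqrt{1-\epsilon}\,z|^2}{\epsilon}+G(B,z),\qquad G(B,z)=\|B\|^2+|z|^2+2|B^\top z|.\tag{6}$$
For $m=1$ we have $G=\max_\pm|B\pm z|^2$, which gives two convex quadratic constraints.

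*Part 3.* Put $\tau=\sqrt{1-\delta}$ and $u_l=m^{-1/2}\big((1+\sqrt\delta/2)^l-1\big)$. Let $\Gamma$ consist of the numbers $\pm u_l$, from $l=0$ to the first $l$ with $u_l\ge1$. It has $O(\log(2m)/\sqrt\delta)$ elements. With $B_i$ the columns of $B$, define $C$ by
$$\frac{|b-\sqrt{1-\epsilon}\,z|^2}{\epsilon}+\sum_{i=0}^m\pi_i\le1,\qquad |B_i/\tau+uz|^2\le\pi_i+\pi_0u^2\quad(1\le i\le m,\ u\in\Gamma).\tag{7}$$

Suppose $(A,b)\in Z_{\mathbb B}(\tau^2\epsilon)$. Since $\kappa(\tau^2\epsilon)\ge\kappa/\tau$, formula (4) gives $f_\epsilon(A/\tau,b)\le f_{\tau^2\epsilon}(A,b)\le1$. Take a minimizer $z$ in (6) for $(A/\tau,b)$, and set
$$y=B^\top z/\tau,\qquad \pi_0=|z|^2+|y|,\qquad \pi_i=|B_i|^2/\tau^2+y_i^2/|y|,$$
with $0/0=0$. Then $\sum_{i=0}^m\pi_i=G(B/\tau,z)$, and (7) follows from $2uy_i\le u^2|y|+y_i^2/|y|$.

Conversely, suppose (7) holds. Choose a unit vector $v$ with $B^\top z=|B^\top z|v$. Round each $v_i$ randomly to an adjacent grid point $\hat v_i\in\Gamma$ so that $\mathbb E\hat v_i^2=v_i^2$. Then
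$$2-2\,\mathbb E[\hat v^\top v]=\mathbb E|\hat v-v|^2\le\frac\delta4\sum_i(|v_i|+m^{-1/2})^2\le\delta,$$
so $\mathbb E[\hat v^\top v]\ge1-\delta/2\ge\tau$. Use $u=\hat v_i$ in (7), sum over $i$ and take expectations. This gives $\sum_{i=0}^m\pi_i\ge G(B,z)$, so $f_\epsilon\le1$ by (6). $\square$

### 3.2 Lower Bounds

The main result shows that no nonpolyhedral region needs fewer cones than in Part 1 or, when $m\ge4$, allows a better power of $\delta$ than in Part 3.

**Theorem 2.** *Suppose $K$ is not a polyhedron and $\epsilon\in(0,1/2]$. Then*
$$N_K(m,\epsilon,\delta)\ge m+1\qquad\text{for all }\delta\in[0,1).$$
*Moreover, there is an absolute constant $c>0$ such that, for $0<\delta\le1/16$,*
$$N_K(m,\epsilon,\delta)\ge\begin{cases}c\log(1/\delta),&m=2,\\ c\,\delta^{-1/4},&m=3,\\ c\,\delta^{-1/2},&m\ge4.\end{cases}$$

*Proof.* By monotonicity we may assume $\delta>0$. Fix an SOCP set $C$ with $N$ cones that satisfies (2). Put
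$$\eta=(1+\delta/2)\epsilon,\qquad \kappa=\kappa(\eta),\qquad \mu=\sqrt{1-\eta},\qquad \chi=\frac{(1+\delta)(1+\delta/2)}{1-\delta}.$$
Then $\eta\le3/4$, $\kappa^2\ge1/3$ and $\mu\ge1/2$. If $\delta\le1/16$, then $\chi-1\le3\delta$.

**Lemma 2.** *Let $\mathcal X$ be a finite set of pairs $\zeta=(\gamma,s)\in\mathbb R^m\times\mathbb R$. Let $\mathcal L$ be a finite set of pairs $\ell=(v,p)\in\mathbb R^m\times\mathbb R^m$ with $|v|=1$ and $p\perp v$. Write $d=\gamma-p-sv$. There are real functions $F_j,g_j$ on $\mathcal X$ and $H_j,k_j$ on $\mathcal L$, for $j=1,\dots,N$, with $F_j,H_j\ge0$, such that on $\mathcal X\times\mathcal L$*
$$\sum_jF_jH_j=1,\tag{8a}$$
$$\sum_jF_jH_j\,(g_j-k_j)=\mu\,d^\top v,\tag{8b}$$
$$\sum_jF_jH_j\,(g_j-k_j)^2\le|d|^2+(\chi-1)(|\gamma|^2+3s^2).\tag{8c}$$
*If $p=0$ for all $\ell\in\mathcal L$, one can take all $k_j=0$.*

*Proof.* **Step 1: a curved plane section.** By (2), the slice $A=0$ of $C$ equals $K$. So $K$ is semialgebraic. Stratify its boundary into finitely many connected analytic semialgebraic manifolds [3]. The strata of dimension $n-1$ are dense in the boundary. If all had zero second fundamental form, finitely many supporting hyperplanes would cover the boundary, and $K$ would be a polyhedron.

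Hence some normal plane section has a boundary point of positive curvature. In suitable affine coordinates $(\xi_1,\xi_2)$, this section agrees with $\{\xi_2\ge\varphi(\xi_1)\}$ on a square $W=(-r,r)^2$. The function $\varphi$ is analytic and semialgebraic, and
$$\varphi(0)=\varphi'(0)=0,\qquad 2\le\varphi''\le2(1+\delta)\ \text{ on }(-r,r).$$
Let $L_\theta(t)=\varphi(\theta)+\varphi'(\theta)(t-\theta)$ be the tangent at $\theta$.

Restrict $C$ to decisions $x=(a_1,a_2,b_1,b_2)$ whose output lies in this plane, so that $\xi_i=b_i+a_i^\top\boldsymbol\omega$. Restrict further to a box around $x=0$, small enough that Markov's inequality gives $\mathbb P[\xi\notin W]\le\delta\epsilon/2$ for all $\mathbb P\in\mathcal P$. The resulting set $C'$ is still an SOCP set with $N$ cones.

**Step 2: valid inequalities.** For $x\in C'$ and $|\theta|<r$, the function $q=(\xi_1-\theta)^2+L_\theta(\xi_1)-\xi_2$ is positive with probability at most $\eta$. For $\ell\in\mathcal L$ and $\rho>0$, Lemma 1 and $p\perp v$ give
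$$b_2+\kappa a_2^\top v-L_\theta(b_1+\kappa a_1^\top v)\ \ge\ \frac{|a_1|^2-(a_1^\top v)^2}{\eta}\ \ge\ \frac{2\rho\,p^\top a_1}{\sqrt\eta}-\rho^2|p|^2.$$
Let $\Lambda_{\theta,\rho,\ell}(x)$ be the first expression minus the last. It is affine in $x$ and nonnegative on $C'$.

**Step 3: feasible points.** For $\zeta\in\mathcal X$, put $w=s/\kappa$ and $R^2=|\gamma|^2+w^2$. Define the decision $x_{\lambda,\rho,\zeta}$ by
$$\xi_1=\lambda+\rho\sqrt\eta\,(w+\gamma^\top\boldsymbol\omega),\qquad \xi_2=L_\lambda(\xi_1)+\chi\rho^2R^2.$$
By Markov's inequality, $(1+\delta)(\xi_1-\lambda)^2\le\chi\rho^2R^2$ with probability at least $1-(1-\delta)\epsilon$. For small $\lambda$ and $\rho$, this event implies $\xi\in W$ and $\xi_2\ge\varphi(\xi_1)$. Thus $x_{\lambda,\rho,\zeta}\in C'$ for all $\zeta\in\mathcal X$ and all $(\lambda,\rho)$ in some open rectangle $I\times(0,\rho_0)$.

Put $D=\sqrt\eta\,w+\mu\gamma^\top v$. Substitution gives
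$$\Lambda_{\theta,\rho,\ell}(x_{\lambda,\rho,\zeta})=(L_\lambda-L_\theta)(\lambda+\rho D)+\rho^2S_0,\qquad S_0=|\gamma-p|^2+w^2+(\chi-1)R^2.$$
For $\lambda_0\in I$ and fixed real $\alpha,\beta$, set $\lambda=\lambda_0+\rho\alpha$ and $\theta=\lambda_0+\rho\beta$. Let $\nu=\varphi''(\lambda_0)/2\ge1$. Taylor's formula yields
$$\lim_{\rho\downarrow0}\rho^{-2}\Lambda_{\theta,\rho,\ell}(x_{\lambda,\rho,\zeta})=\nu(\alpha-\beta)^2+2\nu D(\alpha-\beta)+S_0.\tag{9}$$

**Step 4: factorization.** Suppose no feasible point of the formulation of $C'$ puts $M_j$ in the interior of $\mathbb L_j$. Then the feasible values of $M_j$ lie on one ray, and we replace this cone by linear constraints. By averaging, some feasible point is strictly feasible for all remaining cones. Conic duality, which needs no strict feasibility for linear constraints, now gives
$$\Lambda_{\theta,\rho,\ell}(x)=\sum_j\langle M_j(x,y),Y_j\rangle+\sum_it_i\,s_i(x,y)+t_0,\qquad Y_j\in\mathbb L_j,\quad t_i,t_0\ge0.$$
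By semialgebraic choice, select the multipliers semialgebraically in $(\theta,\rho)$, and a lift $y$ of $x_{\lambda,\rho,\zeta}$ semialgebraically in $(\lambda,\rho)$. When $p=0$, the function $\Lambda$ does not depend on $\rho$, and we select multipliers that do not depend on $\rho$ either.

Write $M_j=f\,(1,u)$ and $Y_j=2h\,(1,-u')$, with $f,h\ge0$ and $|u|,|u'|\le1$. Put
$$\Phi=(u,\sqrt{1-|u|^2},0),\qquad \Psi=(u',0,\sqrt{1-|u'|^2}).$$
Then $\langle M_j,Y_j\rangle=fh|\Phi-\Psi|^2$. The linear and constant terms have the same form, with constant $\Phi$ and $\Psi$. Thus $\Lambda_{\theta,\rho,\ell}(x_{\lambda,\rho,\zeta})$ is a finite sum of nonnegative terms
$$f(\lambda,\rho;\zeta)\,h(\theta,\rho;\ell)\,\big|\Phi(\lambda,\rho;\zeta)-\Psi(\theta,\rho;\ell)\big|^2,\tag{10}$$
and $\Phi,\Psi$ are constant in all but at most $N$ of them.

**Step 5: the limit of each term.** We use the Puiseux theorem with parameters [9] in the following form. Let $g$ be a semialgebraic function on $I\times(0,\rho_0)$. After passing to a subinterval of $I$ and decreasing $\rho_0$, either $g\equiv0$ or
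$$g(\lambda,\rho)=\rho^{a}\,\tilde g(\lambda,\rho^{1/q}),$$
where $a$ is rational, $q$ is a positive integer, and $\tilde g$ is analytic and nonzero on a neighborhood of $I\times[0,\rho_0^{1/q}]$. In either case, for $\lambda_0\in I$,
$$g(\lambda_0+\rho\alpha,\rho)=(1+o(1))\,g(\lambda_0,\rho)\quad\text{as }\rho\downarrow0,\text{ uniformly for bounded }\alpha.$$

Apply this successively to all $f$ and $h$, to all coordinates of $\Phi$ and $\Psi$, and to all coordinates of $\Phi'=\partial_\lambda\Phi$ and $\Psi'=\partial_\theta\Psi$. There are finitely many such functions, so a common $\lambda_0$ exists. A subscript $0$ will denote evaluation at $(\lambda_0,\rho)$. Put
$$E^\rho=\sqrt{f_0h_0}\,\frac{\Phi_0-\Psi_0}{\rho},\qquad U^\rho=\sqrt{f_0h_0}\,\Phi_0',\qquad V^\rho=\sqrt{f_0h_0}\,\Psi_0'.$$
The term (10), divided by $\rho^2$, equals
$$(1+o(1))\,\big|E^\rho+\alpha U^\rho-\beta V^\rho+o(|\alpha U^\rho|+|\beta V^\rho|)\big|^2.$$
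It is bounded as $\rho\downarrow0$, by (9) and the nonnegativity of all terms. Taking $(\alpha,\beta)=(0,0),(1,0),(0,1)$ shows in turn that $E^\rho,U^\rho,V^\rho$ are bounded.

Along one sequence $\rho\downarrow0$, these vectors converge to limits $E,U,V$ for all terms and all $(\zeta,\ell)$. The functions $|E+\alpha U-\beta V|^2$ sum to the right side of (9). Letting $\alpha=\beta\to\infty$ shows that $U=V$ in every term. Comparing coefficients gives
$$\sum|U|^2=\nu,\qquad \sum\langle E,U\rangle=\nu D,\qquad \sum|E|^2=S_0.\tag{11}$$
Only the cone terms can have $U\ne0$.

**Step 6: product structure.** Fix a cone term. The matrix $|U^\rho(\zeta,\ell)|^2$ is nonnegative and has rank at most one. So its limit can be written $|U|^2=\nu F(\zeta)H(\ell)$ with $F,H\ge0$. Its support is a rectangle $\mathcal X'\times\mathcal L'$.

If this rectangle is nonempty, fix $\zeta_*\in\mathcal X'$ and put $e=\Phi_0'(\zeta_*)$, which depends on $\rho$. On the rectangle, $U^\rho$ and $V^\rho$ have the same nonzero limit. Taking first $\zeta=\zeta_*$ and then general $\zeta$, we get
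$$\Psi_0'(\ell)=e+o(|e|),\qquad \Phi_0'(\zeta)=e+o(|e|).$$
Therefore $\sqrt{f_0h_0}\,e\to U$, and
$$\frac{\langle E,U\rangle}{|U|^2}=\lim\frac{\langle\Phi_0(\zeta),e\rangle-\langle\Psi_0(\ell),e\rangle}{\rho|e|^2}.\tag{12}$$
Matrices of the form $g(\zeta)-k(\ell)$ constitute a linear subspace, which is closed. So the limit (12) has this form. Extend $g$ and $k$ by zero. On all of $\mathcal X\times\mathcal L$ we then have
$$\langle E,U\rangle=\nu FH(g-k),\qquad |E|^2\ge\nu FH(g-k)^2,$$
the second by Cauchy–Schwarz.

Suppose all $p=0$. Then $\Psi_0$ and $\Psi_0'$ do not depend on $\rho$, so $e$ is bounded. For $\ell\in\mathcal L'$, the quotient $(\Phi_0(\zeta_*)-\Psi_0(\ell))/(\rho|e|)$ converges to $E/|U|$. Hence $\Psi_0(\ell)=\lim\Phi_0(\zeta_*)$ is the same for all $\ell\in\mathcal L'$. By (12) we can take $k=0$.

Index the cone terms by $j$, adding zero terms if needed. Since $\nu\ge1$, (11) gives
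$$\sum_jF_jH_j=1,\qquad \sum_jF_jH_j(g_j-k_j)=D,\qquad \sum_jF_jH_j(g_j-k_j)^2\le S_0.$$
Finally, subtract $D_0=w/\sqrt\eta=s/\mu$, which depends only on $\zeta$, from every $g_j$. Direct calculation gives
$$D-D_0=\mu\,d^\top v,\qquad S_0-2DD_0+D_0^2=|d|^2+(\chi-1)R^2.$$
Since $R^2\le|\gamma|^2+3s^2$, this proves (8). $\square$

The second lemma is a smoothing estimate for averages over great circles. Give the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, the sphere $S^{m-1}$ and the set of orthonormal pairs $\ell=(v,p)$ their uniform probability measures. Put $z_\ell(t)=p\cos t+v\sin t$. For $F\in L^2(\mathbb T\times S^{m-1})$, define
$$T_\sigma F(\ell)=\frac1{2\pi}\int_0^{2\pi}F\big(t,z_\ell(t+\sigma)\big)\,dt.$$

**Lemma 3.** *Let $m\in\{3,4\}$, $\vartheta=(m-2)/2$ and $\sigma>0$. Then $\|(T_\sigma-T_0)F\|_2\le2\sigma^{\vartheta/2}\|F\|_2$.*

*Proof.* Expand $F=\sum_{a\in\mathbb Z}e^{-\mathrm iat}F_a(z)$. Then
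$$T_\sigma F=\sum_ae^{\mathrm ia\sigma}R_aF_a,\qquad R_af(\ell)=\frac1{2\pi}\int_0^{2\pi} e^{-\mathrm iat}f(z_\ell(t))\,dt.$$
Rotating $\ell$ in its own plane through an angle $t$ preserves the measure and multiplies $R_af$ by $e^{\mathrm iat}$. So the ranges of the $R_a$ are mutually orthogonal.

Let $f=\sum_lf_l$ be the expansion in spherical harmonics. The Funk–Hecke formula gives
$$\|R_af\|_2^2=\sum_l\|f_l\|_2^2\cdot\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm iat}P_l(\cos t)\,dt,$$
where $P_l$ is the zonal polynomial with $P_l(1)=1$. Its classical expansions are
$$P_l(\cos t)=\frac1{l+1}\sum_{j=0}^le^{\mathrm i(l-2j)t}\quad(m=4),\qquad P_l(\cos t)=\sum_{j=0}^lc_jc_{l-j}e^{\mathrm i(l-2j)t}\quad(m=3),$$
with $c_j=4^{-j}\binom{2j}{j}\le(j+1)^{-1/2}$. If $l-2j=a$, then $\max\{j,l-j\}\ge|a|$. Hence $\|R_af\|_2^2\le(|a|+1)^{-\vartheta}\|f\|_2^2$. Combining this with $|e^{\mathrm ia\sigma}-1|^2\le4|a\sigma|^\vartheta$ proves the claim. $\square$

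We now derive the bounds of Theorem 2.

**Case 1: any $m$.** Let $e_1,\dots,e_m$ be the coordinate vectors. Apply Lemma 2 with $\mathcal X=\{(e_i,0)\}$, $\mathcal L=\{(\pm e_i,0)\}$ and $k_j=0$. By (8a) and (8b), the span of $H_1,\dots,H_N$ contains the functions $1,v_1,\dots,v_m$. These are linearly independent on $\mathcal L$, so $N\ge m+1$.

**Case 2: $m=2$ and $\delta\le1/16$.** Let $\gamma$ and $v$ range over the same $2^N+1$ equally spaced unit vectors, with $s=1$, $p=0$ and $k_j=0$. Discard the indices with $H_j\equiv0$. Rescale $F_j$ and $H_j$ so that $\max H_j=1$, and put $G_j=F_jg_j$. Since $F_jH_j\le1$, (8c) gives
$$|G_j(\gamma)|H_j(v)\le\sqrt{|\gamma-v|^2+12\delta}.$$
Thus $|G_j|\le3$ and $|G_j(\gamma)|H_j(\gamma)\le4\sqrt\delta$.

By the pigeonhole principle, two distinct vectors $\gamma,v$ have the same index set $\{j:H_j>\delta^{1/4}\}$. For $j$ in this set, $|G_j(\gamma)|\le4\delta^{1/4}$. For the other $j$, $H_j(v)\le\delta^{1/4}$. Since $|\gamma-v|\ge4/(2^N+1)$, (8b) yields
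$$\frac{4}{(2^N+1)^2}\le\frac{\mu}{2}|\gamma-v|^2=\Big|\sum_jG_j(\gamma)H_j(v)\Big|\le4N\delta^{1/4}.$$
Hence $N\ge c\log(1/\delta)$.

**Case 3: $m\ge3$ and $\delta\le1/16$.** If $m>4$, use only the first four coordinates in Lemma 2. So we may work in dimension $m\in\{3,4\}$. Put $\sigma=\sqrt\delta\le1/4$. Let $\ell$ range over orthonormal pairs, and consider
$$\zeta(t,z)=(z/\cos t,\ \tan t),\qquad t\in[0,\pi/4],\quad z\in S^{m-1}.$$
Here $|\gamma|^2+3s^2\le5$. We compare two kinds of pairs $(\zeta,\ell)$.

a) If $z=z_\ell(t)$, then $d=0$.

b) If $z=z_\ell(t+\sigma)$, then $d=(z_\ell(t+\sigma)-z_\ell(t))/\cos t$. So $|d|^2\le2\sigma^2$ and $d^\top v\ge\sigma\cos(\pi/4+1/4)\ge\sigma/2$.

The right side of (8b) is $0$ in a) and at least $\sigma/4$ in b). The right side of (8c) is at most $17\sigma^2$ in both.

Apply Lemma 2 to finite nets of these two compact parameter sets. Extend the resulting functions by a measurable nearest-point map. Then (8a) holds exactly. If the nets are fine enough, the left side of (8c) is at most $18\sigma^2$ in both a) and b). Also, for every $(t,\ell)$, the left side of (8b) in b) exceeds its value in a) by at least $\sigma/5$.

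Let $\tau=1/(200\sigma)$. Since $|\sin y-y|\le y^2/2$, the value of $\sum_jF_jH_j\sin\big(\tau(g_j-k_j)\big)$ in b) exceeds its value in a) by at least
$$\tau\sigma/5-18\tau^2\sigma^2\ge1/2000.$$
Set $F_j=0$ for $t\notin[0,\pi/4]$ and average over $(t,\ell)$. Since $[0,\pi/4]$ has measure $1/8$ in $\mathbb T$, Lemma 3 gives
$$\frac1{16000}\le\Big|\sum_j\mathbb E_\ell\Big[H_je^{-\mathrm i\tau k_j}\,(T_\sigma-T_0)\big(F_je^{\mathrm i\tau g_j}\big)\Big]\Big|\le2\sigma^{\vartheta/2}\sum_j\|F_j\|_2\|H_j\|_2.$$
By (8a), $\sum_j(F_jH_j)^2\le1$ for every pair $(\zeta,\ell)$. Integrating over the product measure gives $\sum_j\|F_j\|_2^2\|H_j\|_2^2\le1$. By Cauchy–Schwarz, the last sum in the display is at most $\sqrt N$. Therefore $N\ge c\,\sigma^{-\vartheta}=c\,\delta^{-\vartheta/2}$, which is the stated bound for $m=3$ and for $m\ge4$. $\square$

### 3.3 Exact Reformulation

Call $K$ a *slab* if $K=\{\xi:l\le a^\top\xi\le u\}$ for some $a\ne0$ and $-\infty\le l<u\le\infty$. This includes half-spaces and $\mathbb R^n$.

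**Theorem 3.** *Let $m\ge2$ and $\epsilon\in(0,1/2]$. Then $Z_K(\epsilon)$ is an SOCP set if and only if $K$ is a slab. If $K$ is a polyhedron other than a slab, no convex set satisfies (2) with $\delta\le1/4$.*

*Proof.* Slabs are covered by [15, Theorem 2] and, in the one-sided case, by [4, Theorem 3.1]. If $K$ is not a polyhedron, let $\delta\downarrow0$ in Theorem 2 to get $N_K(m,\epsilon,0)=\infty$.

The remaining case quantifies the familiar nonconvexity of joint chance constraints. A polyhedron with nonempty interior that is not a slab has a face of codimension two. Take a transversal plane through a relative interior point of this face. In suitable affine coordinates, the section lies in $\mathbb R^2_+$ and agrees with it near $0$.

Put $\kappa=\kappa(2\epsilon/3)$ and consider the decisions with outputs
$$\big(2\rho(\kappa-\boldsymbol\omega_1),\,0\big)\qquad\text{and}\qquad\big(0,\,2\rho(\kappa-\boldsymbol\omega_2)\big).$$
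By the Cantelli and Markov inequalities, each has worst-case risk at most $2\epsilon/3+O(\rho^2)$. So both lie in $Z_K(3\epsilon/4)$ for small $\rho>0$.

The output of their midpoint leaves $K$ whenever $\boldsymbol\omega_1>\kappa$ or $\boldsymbol\omega_2>\kappa$. Independent two-point laws bring this probability arbitrarily close to $1-(1-2\epsilon/3)^2\ge10\epsilon/9$. Hence the midpoint is not in $Z_K(\epsilon)$. $\square$

## 4 Illustration

A natural treatment of the disc, modeled on [8], imposes $|\xi_i|\le T_i$ with risk $\epsilon/2$ for $i=1,2$, where the variables $T_i$ satisfy $T_1^2+T_2^2\le1$. By [15], this uses three cones. It can be arbitrarily conservative in risk.

**Example 1.** Let $\epsilon\le1/2$, $\sigma\in(0,1)$ and
$$\xi=\tfrac{1-\sigma}{\sqrt2}\,(1,1)+\tfrac{\sigma}{\sqrt2}\,(1,-1)\,\boldsymbol\omega_1.$$
Then $|\xi|^2=(1-\sigma)^2+\sigma^2\boldsymbol\omega_1^2$. The worst-case overload probability is at most $\sigma/(2-\sigma)$, which tends to $0$ with $\sigma$. The split constraints require
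$$T_i\ge\big(1-\sigma+\kappa(\epsilon/2)\,\sigma\big)/\sqrt2>1/\sqrt2,$$
so they reject this decision for every $\sigma$.

Theorem 2 shows that every formulation with few cones has this defect. Consider an inverter that responds freely to $14$ wind farms with nonsingular covariance. Every safe SOCP formulation of its apparent power limit with at most $14$ cones rejects decisions of arbitrarily small risk. The $15$ cones in (5) accept every decision of risk at most $\epsilon/197$. If the inverter responds only to the total imbalance, then $m=1$ and two cones are exact.

## 5 Conclusion

With at least two sources and risk at most $1/2$, the SOCP reformulation of Xie and Ahmed extends to no convex region beyond slabs. For the ball, the least number of cones that gives a finite risk factor is exactly $m+1$. For each fixed $m\ge4$, relative risk error $\delta$ costs $\Theta(\delta^{-1/2})$ cones.

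The lower bounds concern the generic set (1), and they use decisions of small variance near the boundary of $K$. They do not address restricted response policies or approximations that also shrink the region. For the ball, the exact rates for $m=2,3$ remain open. So does the joint dependence on $m\ge4$ and $\delta$, which lies between the orders $\max\{m,\delta^{-1/2}\}$ and $m\log(2m)\,\delta^{-1/2}$.
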